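# A Lower Bound for On-Line Parametric Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gusfield and Tardos [10] showed that $k$ maximum flows in a monotone parametric network with $n$ nodes and $m$ arcs can be computed on line, with the parameters given in order, in $O(n^3+kn)$ time. We show that no on-line algorithm which stores its flows arc by arc can reach the linear bound $O(m+kn)$. If capacities are learned only as the parameters arrive, then on some network any algorithm, even a randomized one, must make

$$\Omega\Big(kn+m\sqrt{\min\{k,\log(2n^2/m)\}}\Big)$$

changes to arc flows. This number of changes is tight when $m\ge n\log n$ and $k\le\log(2n^2/m)$, whereas $O(m+kn)$ changes always suffice off line. We also show that the algorithm of [10] for parameters in order makes $O(n^2\sqrt m+kn)$ non-saturating pushes, which improves both bounds given there and is tight. Finally, we apply the lower bound to *on-line assignment* with servers of large capacity.

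## 1 Introduction and Background

The reader is expected to know the max-flow min-cut theorem and the decomposition of flows into paths. Section 4 also uses the preflow method of Goldberg and Tarjan [8]. Logarithms are to base 2 unless marked otherwise.

A network has $n$ nodes and $m$ arcs, and we state bounds for $n\le m\le n^2$. The nodes other than the source $s$ and the sink $t$ form the set $V$ of *inner nodes*. An arc between two inner nodes is an *inner arc* and has a fixed positive capacity $c(e)$. Every other arc has the form $(s,v)$ or $(v,t)$ with $v\in V$, and has capacity $c_v(\lambda)$ or $\hat c_v(\lambda)$ respectively. An absent arc has capacity zero. The network is *monotone* if every $c_v$ is nondecreasing and every $\hat c_v$ is nonincreasing. We write $G(\lambda)$ for the network at parameter $\lambda$.

Given $\lambda_1<\dots<\lambda_k$, we want a maximum flow $f_j$ in each $G(\lambda_j)$. An *on-line* algorithm knows the graph, the fixed capacities and $k$. As in [10], it learns the other capacities of $G(\lambda_j)$ when $\lambda_j$ is presented, and it must produce $f_j$ before learning any later values. An *off-line* algorithm knows all $k$ networks from the start.

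Put $f_0=0$. A *change* is a pair $(e,j)$ with $f_j(e)\ne f_{j-1}(e)$. An algorithm which stores the current flow arc by arc spends at least one operation on each change.

### 1.1 Earlier work and new results

Gallo, Grigoriadis and Tarjan [7] solved the on-line problem in $O(n^3+kn^2)$ time. Gusfield and Tardos [10] reduced this to $O(n^3+kn)$. Their second term is the time needed to read the capacities, so the natural question is how far the first can be lowered. A single maximum flow with polynomially bounded integer capacities now takes $m^{1+o(1)}$ time [5], and one might hope for $O(m+kn)$.

Theorem 2.3 rules this out for explicitly stored flows. For example, if $m=n^{3/2}$ and $k=\lceil\log n\rceil$, then the input has size $O(m)$, but $\Omega(m\sqrt{\log n})$ changes are needed. No complexity assumption is used. The theorem concerns flows, and gives no lower bound for finding only the cuts.

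We know of no earlier unconditional lower bound above $m+kn$ for this problem. The hardness result of Saranurak and Wang [15] is conditional, and its reduction increases both source and sink capacities. The closest work on counting changes concerns on-line bipartite matching with replacements. There $\Omega(n\log n)$ changes are necessary [9] and $O(n\log^2 n)$ suffice [2]; see [1] for recent developments. That lower bound is for indivisible clients and unit servers, and over $n$ arrivals it is absorbed by our $kn$ term.

Our construction draws on two sources. Peserico and Scquizzato [14] prove a lower bound for matching on a line by revealing random demands in $L$ rounds, from fine scales to coarse ones. The on-line costs of the rounds add up, while their total effect at a typical point is only of order $\sqrt L$. We use this schedule too. However, capacities must hold on *every* arc, not only on a typical one. To achieve this we use a variant of the two-dimensional diamond fold graphs, which Lee and Sidiropoulos [12] introduced for a problem on metric embeddings. In these graphs we can route each scale at right angles to the sum of the coarser ones. The resulting addition of squares is familiar from the analysis of diamond graphs [13].

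## 2 Folded grids and the lower bound

Fix an integer $\ell\ge1$ and put

$$L=\ell^2,\qquad M=8^L,\qquad C=6M\ell .$$

For $1\le j\le L$ let

$$r_j=8^j,\qquad \alpha_j=M/r_j,\qquad \rho_j=\sum_{i=j+1}^{L}\alpha_i<\alpha_j/7 .$$

For a point $p$ of the torus $\mathbb Z_M^2$, let $p^{(j)}\in\{0,\dots,r_j-1\}^2$ be $p$ reduced modulo $r_j$. The points with a common value of $p-p^{(j)}$ form a *$j$-cell*, and that value is the *corner* of the cell. The *$j$-seam* is the set of points $p$ for which some coordinate of $p^{(j)}$ is zero.

The *folded grid* $H$ is an undirected graph. Its nodes are the pairs $(p,\sigma)$ with $p\in\mathbb Z_M^2$ and $\sigma\in\{-1,1\}^L$. It has two kinds of edges.

**Grid edges.** Node $(p,\sigma)$ is joined to $(p+e_1,\sigma)$ and $(p+e_2,\sigma)$, where $e_1,e_2$ are the coordinate vectors.

**Fold edges.** If $p$ is on the $j$-seam, a *$j$-fold edge* joins $(p,\sigma)$ to the node obtained by reversing the sign of $\sigma_j$.

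Thus $H$ has $N=128^L$ nodes and $2N$ grid edges. It has at most $N/r_j$ $j$-fold edges, and so fewer than $3N$ edges in all.

The *supply pattern* of level $j$ is

$$\beta_j(p,\sigma)=\begin{cases}0&\text{if $p$ is on the $j$-seam,}\\ \sigma_j\alpha_j&\text{otherwise.}\end{cases}$$

A *routing* $\varphi$ sends a real amount along each edge of $H$, with the sign giving the direction. We write $\partial\varphi(z)$ for the net amount leaving node $z$, and $\|\varphi\|_1$ for the sum of the absolute amounts.

The first lemma says that all $L$ patterns can be routed together with only about $\sqrt L$ times the capacity needed for one.

**Lemma 2.1** *For every $\varepsilon\in\{-1,1\}^L$ there is a routing $\varphi$ with $\partial\varphi=\sum_{j=1}^L\varepsilon_j\beta_j$ which sends at most $C$ along each edge.*

**Proof** We describe a routing on the grid edges by a field $W(p,\sigma)\in\mathbb R^2$. Its $i$th coordinate is the amount sent from $(p,\sigma)$ to $(p+e_i,\sigma)$. Then

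$$\partial W(p,\sigma)=\sum_{i=1}^2\big[W_i(p,\sigma)-W_i(p-e_i,\sigma)\big].$$

Start with $W^{L+1}=0$, and define $W^j=W^{j+1}+w^j$ for $j=L,\dots,1$ as follows. Fix $\sigma$ and a $j$-cell with corner $p_0$. Let $\tau$ be the unit vector obtained by turning $W^{j+1}(p_0,\sigma)$ counterclockwise through a right angle and normalizing it. If that vector is zero, take $\tau=e_1$. For $p$ in the cell put

$$w^j(p,\sigma)=\varepsilon_j\sigma_j\alpha_j\,\langle p^{(j)},\tau\rangle\,\tau .$$

Its Euclidean length is at most $\sqrt2\,\alpha_jr_j=\sqrt2M$.

We first check the supplies. If $p$ is not on the $j$-seam, then $p-e_1$ and $p-e_2$ lie in the same $j$-cell as $p$. Hence

$$\partial w^j(p,\sigma)=\varepsilon_j\sigma_j\alpha_j(\tau_1^2+\tau_2^2)=\varepsilon_j\beta_j(p,\sigma).$$

By induction, $W^{j+1}$ depends on $\sigma$ only through $\sigma_{j+1},\dots,\sigma_L$, and so does $\tau$. Reversing $\sigma_j$ therefore reverses $w^j$. It follows that $\partial w^j$ has opposite values at the two ends of a $j$-fold edge. These values have magnitude at most $4\sqrt2M<C$, and we cancel them by sending that amount along the edge. So $w^j$ and the $j$-fold edges together route exactly $\varepsilon_j\beta_j$. No other level uses these fold edges.

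It remains to bound the total $W^1$ on the grid edges. Let $p$ lie in a $j$-cell with corner $p_0$, and omit $\sigma$ from the notation. For $i>j$ this cell lies within one $i$-cell, and $p^{(i)}-p_0^{(i)}=p^{(j)}$. Therefore

$$|W^{j+1}(p)-W^{j+1}(p_0)|\le\sum_{i>j}\sqrt2\,\alpha_ir_j\le\sqrt2M/7 .$$

Since $w^j(p)$ is orthogonal to $W^{j+1}(p_0)$,

$$\begin{aligned}
|W^j(p)|^2&=|W^{j+1}(p)|^2+2\langle W^{j+1}(p)-W^{j+1}(p_0),\,w^j(p)\rangle+|w^j(p)|^2\\
&\le |W^{j+1}(p)|^2+\tfrac47M^2+2M^2 .
\end{aligned}$$

Summing over $j$ gives $|W^1(p)|\le M\sqrt{3L}\le C$. $\square$

The routing was built from the coarsest level down. The adversary will reveal the signs in the opposite order. Call a routing *$j$-feasible* if at every node

$$\partial\varphi\ \ge\ \sum_{i=1}^{j}\varepsilon_i\beta_i-\rho_j .\tag{1}$$

**Lemma 2.2** *Let $\varepsilon$ be uniformly random. Let $\varphi$ and $\varphi'$ be bounded random routings such that $\varphi$ is always $j$-feasible and $\varphi'$ is independent of $\varepsilon_j$. Then $\mathbb E\|\varphi-\varphi'\|_1\ge MN/14$.*

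**Proof** Write $r=r_j$. Let $h(p)$ be the distance in the torus grid from $p$ to the $j$-seam, and put $u(p,\sigma)=\sigma_jh(p)$. Then $|u|\le r/2$.

The function $u$ changes by at most 1 along a grid edge. It is zero at both ends of a $j$-fold edge, and is unchanged along every other fold edge. Hence every routing $\psi$ satisfies

$$|\langle u,\partial\psi\rangle|\le\|\psi\|_1 .\tag{2}$$

For $1\le i\le r/2$, exactly $(r-2i+1)^2$ points of a $j$-cell have $h\ge i$. So $h$ sums to $r(r^2-1)/6$ over a cell, and its average is at least $r/7$. This gives

$$\langle u,\beta_j\rangle\ge\alpha_jNr/7=MN/7 .$$

Also, $u$ is orthogonal to every function that does not depend on $\sigma_j$. This includes the constants and all $\beta_i$ with $i\ne j$.

Let $\xi\ge0$ be the left side of (1) minus the right side. Both $\partial\varphi$ and each $\beta_i$ sum to zero over the nodes, so $\xi$ sums to $N\rho_j$. Hence

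$$|\langle u,\xi\rangle|\le \frac r2\cdot\frac{N\alpha_j}{7}=\frac{MN}{14}.$$

It follows that in every outcome

$$\varepsilon_j\langle u,\partial\varphi\rangle=\langle u,\beta_j\rangle+\varepsilon_j\langle u,\xi\rangle\ge MN/14 .$$

By independence, $\varepsilon_j\langle u,\partial\varphi'\rangle$ has expectation zero. Subtract, and apply (2) to $\varphi-\varphi'$. $\square$

### 2.1 Main Result: The number of changes is superlinear

**Theorem 2.3** *Let $n\ge1024$, $n\le m\le n^2$ and $k\ge1$. There is a network with at most $n$ nodes and $m$ arcs, and a distribution over monotone capacity functions, on which every on-line algorithm, deterministic or randomized, makes*

$$\Omega\Big(kn+m\sqrt{\min\{k,\log(2n^2/m)\}}\Big)$$

*changes in expectation. The inner arcs come in opposite pairs and all have the same capacity. Only source capacities vary, and $\{s\}$ is always the source side of a minimum cut.*

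**Proof** We first build a network from $H$ and an integer $\Delta\ge1$. Replace each node of $H$ by a group of $\Delta$ inner nodes. Replace each edge by all $2\Delta^2$ arcs between the two groups, each of capacity $C$. Choose $\varepsilon$ uniformly at random. For a node $v$ in the group of $z$, and for $1\le j\le L$, set

$$c_v(\lambda_j)=\Delta\sum_{i=1}^{j}\big(\alpha_i+\varepsilon_i\beta_i(z)\big),\qquad \hat c_v=\Delta\sum_{i=1}^{L}\alpha_i .$$

Since $|\beta_i|\le\alpha_i$, the source capacities are nonnegative and nondecreasing. The network has $N\Delta$ inner nodes and at most $8N\Delta^2$ arcs.

Take the routing of Lemma 2.1. Place the amount on each edge on all $\Delta^2$ corresponding arcs of the appropriate direction. This gives a flow in $G(\lambda_L)$ which saturates all source and sink arcs. For $j<L$, decompose this flow into paths and scale the paths starting with $(s,v)$ to have total value $c_v(\lambda_j)$. This shows that the source arcs form a minimum cut of $G(\lambda_j)$, so every maximum flow saturates them.

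Let $f_j$ be the algorithm's flow. Define a routing $\varphi_j$ on $H$ by taking the net flow between adjacent groups and dividing by $\Delta^2$. The source arcs are saturated and the sink capacities are respected, so $\varphi_j$ is $j$-feasible. The algorithm is on line, so $\varphi_{j-1}$ is independent of $\varepsilon_j$. One changed arc contributes at most $C/\Delta^2$ to $\|\varphi_j-\varphi_{j-1}\|_1$. By Lemma 2.2, the expected number of changes in the $L$ steps is at least

$$L\cdot\frac{MN}{14}\cdot\frac{\Delta^2}{C}=\frac{N\Delta^2\sqrt L}{84}.\tag{3}$$

We now choose the parameters. Let

$$\Delta=\lceil m/(2048n)\rceil,\qquad P=\lfloor n/(8\Delta)\rfloor .$$

Either $\Delta=1$ or $\Delta\le m/(1024n)$. In both cases $P\ge128$ and $n\Delta\le m$. Moreover $\Delta=\Theta(m/n)$ and $P=\Theta(n^2/m)$. Let $L$ be the largest perfect square not exceeding $\min\{k,\log_{128}P\}$. Then $N\le P$ and $L=\Theta(\min\{k,\log(2n^2/m)\})$.

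Take $\lfloor P/N\rfloor$ copies of the network, sharing only $s$ and $t$, and keep the capacities fixed after step $L$. There are at most $P\Delta+2\le n$ nodes and $8P\Delta^2\le m$ arcs. Bound (3) holds in each copy, for a total of at least $P\Delta^2\sqrt L/168=\Omega(m\sqrt L)$.

For the term $kn$, take a path of $\lfloor n/2\rfloor$ inner nodes with arcs of capacity $k+1$ in both directions. Give its first node a source arc of capacity $j$ at step $j$, and its last node a sink arc of capacity $k+1$. The net flow on every link changes at every step. Whichever of the two networks gives the larger bound proves the theorem. $\square$

**Remark** Implementations with dynamic trees hold the flows of up to $n$ arcs implicitly at any time, and store the rest explicitly. This hides at most $2n$ changes per step. Such implementations therefore also need $\Omega(m\sqrt{\log n})$ time when $m=n^{3/2}$ and $k=\lceil\log n\rceil$.

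## 3 Upper bounds on the number of changes

We next show that the superlinear term is caused by not knowing the future, and that the square root of $k$ cannot be improved. This section counts changes only and makes no claim about running time.

A *pseudoflow* $x$ gives each inner arc a value in $[0,c(e)]$. Let $\partial x(v)$ be its net outflow at $v$. Call $a\in\mathbb R^V$ *coverable* if some pseudoflow has $\partial x\ge a$. By Gale's theorem [6], $a$ is coverable exactly when, for every $X\subseteq V$, the sum $a(X)$ is at most the capacity of the inner arcs leaving $X$. Call $X$ *tight* if equality holds. By submodularity, the tight sets of a coverable vector are closed under union.

Let $b_j(v)=c_v(\lambda_j)-\hat c_v(\lambda_j)$, which is nondecreasing in $j$. Put $a_0=\min\{b_1,0\}$. For $j\ge1$, let $a_j$ be a maximal coverable vector with $a_{j-1}\le a_j\le b_j$. Define

$$Q_j=\{x:\ x\text{ is a pseudoflow and }\partial x\ge a_j\}.$$

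These polytopes are nonempty, can be determined on line, and satisfy $Q_1\supseteq\dots\supseteq Q_k$. We write $\|x\|_0$ for the number of nonzero entries of $x$.

**Lemma 3.1** *Let $x_0=0$ and let $x_j\in Q_j$ for $1\le j\le k$. There are maximum flows $f_j$ in $G(\lambda_j)$, each determined by the data up to step $j$, with at most*

$$O(m+kn)+\sum_{j=1}^k\|x_j-x_{j-1}\|_0$$

*changes in all.*

**Proof** Let $S_j$ be the largest tight set for $a_j$, and put $S_0=\emptyset$. Then $S_{j-1}\subseteq S_j$. By maximality, $a_j=b_j$ outside $S_j$. Every $x\in Q_j$ has $\partial x=a_j$ on $S_j$ and satisfies condition (i) below. We construct a pseudoflow $g$ such that, after step $j$:

(i) $g$ saturates the arcs leaving $S_j$ and is zero on the arcs entering $S_j$;

(ii) $b_j(v)\le\partial g(v)\le c_v(\lambda_j)$ for $v\notin S_j$;

(iii) $-\hat c_v(\lambda_j)\le\partial g(v)\le b_j(v)$ for $v\in S_j$.

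To extend $g$ to a flow, saturate the source arcs at nodes outside $S_j$ and the sink arcs at nodes in $S_j$. Conservation determines the remaining arcs, and (ii) and (iii) keep them within their bounds. The flow is maximum, because its value is the capacity of the cut $\{s\}\cup S_j$.

We use the following operation. Suppose pseudoflows $g$ and $x$ differ only on arcs inside a set $U$, and $\partial x\ge l$ on $U$. Decompose $x-g$ into cycles and paths that follow its direction on each arc. The paths go from nodes with $\partial x>\partial g$ to nodes with $\partial x<\partial g$. At each $v\in U$ with $\partial g(v)<l(v)$, add to $g$ just enough of the paths starting at $v$ to reach $l(v)$. The result $g'$ lies between $g$ and $x$ on every arc. The end nodes of the paths retain $\partial g'\ge\partial x$, so

$$l\le\partial g'\le\max\{\partial g,\,l\}\quad\text{on }U.\tag{4}$$

By pushing around undirected cycles, we may assume that the arcs on which $g'$ lies strictly between $g$ and $x$ form a forest. Thus all but $n$ of the changed arcs now agree with $x$. We call this *moving toward $x$ inside $U$*.

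Begin with $g=0$. Step $j$ has three parts.

1. Copy $x_j$ onto all arcs with an end in $S_j\setminus S_{j-1}$. The arcs crossing $S_{j-1}$ already agree with $x_j$, so (i) now holds and $\partial g$ is unchanged on $S_{j-1}$. On $S_j\setminus S_{j-1}$ we have $\partial g=a_j\le b_j$. Outside $S_j$, $\partial g$ has not increased. By monotonicity, the upper bounds in (ii) and (iii) hold.

2. Inside $V\setminus S_j$, move toward the values of $x_j$, with $l=b_j$. This is allowed because $g$ agrees with $x_j$ on the arcs crossing $S_j$. By (4) we obtain (ii).

3. Inside $S_j$, move toward the value zero, with $l(v)=-\hat c_v(\lambda_j)$. This is allowed because, by (i), the target has nonnegative net outflow on $S_j$. By (4) we obtain (iii).

Part 1 makes at most $2m$ changes over all steps. Call an arc *off target* if it lies inside $V\setminus S_j$ and differs from $x_j$, or lies inside $S_j$ and is nonzero. An arc can become off target only when $x_j$ changes on it, or when it first lies inside $S_j$. In each step, all but $2n$ of the changes in parts 2 and 3 bring an arc on target. The source and sink arcs add at most $2n$ changes per step. $\square$

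**Theorem 3.2** *In any monotone network with parameters in order, an off-line algorithm can choose the $k$ maximum flows with $O(m+kn)$ changes.*

**Proof** Apply Lemma 3.1 with $x_1=\dots=x_k\in Q_k$. $\square$

On line, we choose $x_j$ by minimizing one fixed, randomly chosen cost. This is the idea behind the perturbed leader method of Kalai and Vempala [11]. The property that we need from the cost is the following.

**Lemma 3.3** *Let $0<\eta\le1/2$ and $K=\lceil24\eta m+n\log(5/\eta)\rceil$. There are numbers $\theta_e\in[0,1]$ such that, for every $y\in\mathbb R^V$, fewer than $K$ inner arcs $e=(v,w)$ satisfy*

$$|\theta_e-c(e)(y_v-y_w)|\le\eta .$$

**Proof** Choose the $\theta_e$ independently and uniformly. Fix a set $F$ of $K$ inner arcs. As $y$ varies, the vectors $(c(e)(y_v-y_w))_{e\in F}$ form a subspace of dimension at most $n$. Use the maximum norm. By the usual volume argument, the ball of radius 2 in this subspace has an $\eta$-net of at most $(5/\eta)^n$ points.

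If some $y$ satisfies the inequality on all of $F$, then the restriction of $\theta$ to $F$ is within $2\eta$ of a net point. This has probability at most $(5/\eta)^n(4\eta)^K$. There are at most $(3m/K)^K$ choices of $F$. The probability of failure is therefore at most

$$(5/\eta)^n(12\eta m/K)^K\le(5/\eta)^n2^{-K}<1.\qquad\square$$

**Theorem 3.4** *In any monotone network with parameters in order, an on-line algorithm can choose the $k$ maximum flows with $O(m\sqrt k+kn\log(2k))$ changes.*

**Proof** Take $\eta=1/(2\sqrt k)$ and $\theta$ from Lemma 3.3. Let $x_j$ be a vertex of $Q_j$ minimizing $\sum_e\theta_ex(e)/c(e)$, and let $Z_j$ be the minimum. Then $0\le Z_1\le\dots\le Z_k\le m$.

Fix $j\ge2$. Let $y\ge0$ be optimal dual multipliers for the constraints $\partial x\ge a_{j-1}$. For $e=(v,w)$ put

$$\bar\theta_e=\theta_e-c(e)(y_v-y_w),\qquad \delta_e=\big(x_j(e)-x_{j-1}(e)\big)/c(e).$$

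By complementary slackness, $x_{j-1}(e)=0$ if $\bar\theta_e>0$, and $x_{j-1}(e)=c(e)$ if $\bar\theta_e<0$. Also $\partial x_{j-1}(v)=a_{j-1}(v)$ if $y_v>0$. Since $x_j\in Q_{j-1}$,

$$Z_j-Z_{j-1}=\sum_e\bar\theta_e\delta_e+\langle y,\partial x_j-\partial x_{j-1}\rangle\ge\sum_e|\bar\theta_e|\,|\delta_e| .$$

A vertex has at most $n$ arcs strictly between their bounds. So all but $2n$ of the arcs with $\delta_e\ne0$ have $|\delta_e|=1$. Fewer than $K$ arcs have $|\bar\theta_e|\le\eta$. Hence

$$\|x_j-x_{j-1}\|_0\le 2n+K+(Z_j-Z_{j-1})/\eta .$$

Including $\|x_1\|_0\le m$, the sum over all steps is at most $m+k(2n+K)+m/\eta$. Lemma 3.1 completes the proof. $\square$

If $m\ge n\log n$ and $k\le\log(2n^2/m)$, then $kn\log(2k)=O(m\sqrt k)$. Theorems 2.3 and 3.4 therefore give the following.

**Theorem 3.5** *For $n\log n\le m\le n^2$ and $k\le\log(2n^2/m)$, with parameters in order, the optimal worst-case number of changes is $\Theta(m\sqrt k)$ on line and $O(m)$ off line.*

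**Remark** We have not shown that Theorem 2.3 is tight for all larger $k$. When $m=\Theta(n^2)$ it gives only $\Omega(n^2+kn)$.

## 4 The worst case of the Max-d version

We now turn to the particular algorithm of [10]. It is the preflow method in which every push and relabeling is made at an active node of largest label $d$. The preflow and the labels are carried from one parameter to the next. Its number of non-saturating pushes is bounded in [10] by $O(n^3+kn)$ and by $O(n^2\sqrt m+n^{1.5}\sqrt{mk}+n^{1.5}k)$.

We use these facts from [10, Section 1 and the proof of Theorem 2.2]:

- A push goes to a node whose label is smaller by one. A non-saturating push leaves its node inactive.
- Labels never decrease, every relabeling raises a label, and the total increase over all $k$ computations is at most $2n^2$.
- There are $O(nm)$ saturating pushes in all. The work other than non-saturating pushes takes $O(nm+kn)$ time.

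The proof below uses the potential of Cheriyan and Mehlhorn [4]. We restrict it so that a capacity change adds nothing to it.

**Theorem 4.1** *In a monotone network with parameters in order, the parametric Max-d algorithm makes $O(n^2\sqrt m+kn)$ non-saturating pushes, and runs within the same time bound.*

**Proof** Let $D$ be the largest label of an active node. Let $B$ be the smallest value that $D$ has taken during the current flow computation. Call a push *high* if it is made when $D>B$, and *low* otherwise. Define

$$\Phi=\sum_{v\text{ active},\ d(v)>B}\big|\{w: d(w)\le d(v)\}\big| .$$

Then $\Phi=0$ at the start of each computation and after each decrease of $B$. A relabeling or a saturating push raises $\Phi$ by at most $n$. A low push leaves it at zero. A high non-saturating push lowers it by at least the number of nodes with label $D$. So the total increase of $\Phi$ is $O(n^2m)$.

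Define a *phase* to be a maximal run of consecutive high pushes with the same value of $D$ and no intervening relabeling. Take $D-B$ to be zero when no node is active. A phase is ended by a relabeling or by a decrease of $D-B$. Only a relabeling can increase $D-B$, and by no more than it increases the label. Hence there are at most $4n^2$ phases.

During a phase no node of label $D$ receives flow, so each makes at most one non-saturating push. Phases with at most $\sqrt m$ nodes of label $D$ therefore contain $O(n^2\sqrt m)$ such pushes in all. In any other phase, each non-saturating push lowers $\Phi$ by at least $\sqrt m$. Including the saturating ones, there are $O(n^2\sqrt m)$ high pushes.

Now consider a low non-saturating push from $v$. At most $kn+2n^2$ such pushes are the first from their node, at its current label, in the current computation. Before any later one, $v$ must have become active again while $B=d(v)$. It did so by receiving a push from label $B+1$, which is high. Distinct low pushes are charged in this way to distinct high pushes, and the bound follows. $\square$

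Neither term can be reduced. Cheriyan and Maheshwari [3] give networks on which the Max-d algorithm can make $\Omega(n^2\sqrt m)$ pushes for a single flow. The path in the proof of Theorem 2.3 forces $\Omega(kn)$ non-saturating pushes. Thus the algorithm computes $O(n\sqrt m)$ flows within its worst-case time for one, where [10] established this for $O(n)$ flows.

## 5 An Application: On-Line Assignment with Large Servers

We are given $N$ servers, each with a capacity. Clients arrive one at a time, each with a list of acceptable servers. After each arrival, all clients present must be assigned within the capacities. Earlier clients may be moved, and we count the moves.

For unit capacities, a logarithmic number of moves per client can be forced [9]. A unit server can be imitated by a server of capacity $q$ with $q-1$ private clients, but this divides the bound per client by about $q$. One might therefore expect large servers, or divisible clients, to bring the cost down to a constant. The folded grid shows that they do not.

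**Theorem 5.1** *For infinitely many $N$ and every integer $q\ge1$, there is a distribution of feasible instances with $N$ servers, all of capacity at least $q$, on which every on-line algorithm makes $\Omega(\sqrt{\log N})$ expected moves per client. Each client accepts at most two servers. The bound also holds if clients may be split among servers and the cost is the total amount moved.*

**Proof** The servers are the nodes of $H$. Server $z$ has capacity $q\big(C\deg(z)+\sum_i\alpha_i\big)$. First, for each edge of $H$, there arrive $2Cq$ clients accepting its two ends. Then come $L$ rounds, determined by a uniformly random $\varepsilon$. In round $j$, for each $z$, there arrive $q(\alpha_j+\varepsilon_j\beta_j(z))$ clients accepting only $z$. The number of clients is at most $6NCq+NMq\le37qMN\ell$.

An assignment defines a routing $\varphi$. If $q(C+x)$ clients of the edge $\{z,z'\}$ are assigned to $z'$, then $\varphi$ sends $x$ from $z$ to $z'$. The edge clients put a load of $q(C\deg(z)-\partial\varphi(z))$ on $z$. So after round $j$ the capacity constraints say exactly that $\varphi$ is $j$-feasible.

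Lemma 2.1 gives a fractional assignment of all the clients. The data are integers, so an integral assignment exists too, and every instance is feasible.

Moving one unit of an edge client changes $\varphi$ by $1/q$ on one edge. The assignment before round $j$ is independent of $\varepsilon_j$. By Lemma 2.2, each round costs at least $qMN/14$ in expectation. The $L=\ell^2$ rounds therefore cost at least $\ell/518$ per client, and $\ell=\sqrt{\log_{128}N}$. $\square$

## References

[1] J. Baligács, B. Bosek, P. Putra, M. Sokołowski, and A. Zych-Pawlewicz. A tight lower bound for malicious online bipartite matching with limited recourse budget. arXiv:2608.22524, 2026.

[2] A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *JACM*, 66(5), 2019.

[3] J. Cheriyan and S.N. Maheshwari. Analysis of preflow push algorithms for maximum network flow. *SIAM Journal on Computing*, 18:1057–1086, 1989.

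[4] J. Cheriyan and K. Mehlhorn. An analysis of the highest-level selection rule in the preflow-push max-flow algorithm. *Information Processing Letters*, 69:239–242, 1999.

[5] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *JACM*, 72(3), 2025.

[6] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

[7] G. Gallo, M. Grigoriadis, and R.E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18:30–55, 1989.

[8] A.V. Goldberg and R.E. Tarjan. A new approach to the maximum-flow problem. *JACM*, 35:921–940, 1988.

[9] E.F. Grove, M.-Y. Kao, P. Krishnan, and J.S. Vitter. Online perfect matching and mobile computing. In *Proceedings of WADS*, 1995.

[10] D. Gusfield and É. Tardos. A faster parametric minimum cut algorithm. Technical Report 926, School of Operations Research and Industrial Engineering, Cornell University, 1990.

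[11] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

[12] J.R. Lee and A. Sidiropoulos. Near-optimal distortion bounds for embedding doubling spaces into $L_1$. In *Proceedings of STOC*, 2011.

[13] I. Newman and Y. Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete and Computational Geometry*, 29:77–81, 2003.

[14] E. Peserico and M. Scquizzato. Matching on the line admits no $o(\sqrt{\log n})$-competitive algorithm. arXiv:2012.15593, 2020.

[15] T. Saranurak and B. Wang. A note on the hardness of partially dynamic max flow. arXiv:2611.10181, 2026.
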